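# Beyond the Linear Barrier in Rotting Graph-Triggered Bandits: Rehearsals and Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a rotting graph-triggered bandit, pulling an arm lowers its own expected reward and those of its neighbors. Genalti et al. (2026) proved that the minimax regret over $T$ rounds is at least $T/12$ on every graph that is not a disjoint union of cliques. We determine how far two relaxations lower this barrier. First, we let the learner rehearse the episode $J$ times before committing to a plan. The best guarantee valid on all graphs is a loss of $2^{-\Theta(J)}T$, whatever the number of arms. Second, we return to a single noisy episode and assume that the first $r$ differences of each reward curve alternate in sign. With $m=\min\{r,\log T\}$, the minimax regret on each of these graphs has order $T\log(e+m)/m$. Thus no finite order removes the barrier, while complete monotonicity gives $\Theta(T\log\log T/\log T)$. Uniformly over graphs whose induced stars have at most $d$ leaves, regret is sublinear exactly when $m/d\to\infty$.

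## 1. Introduction

In a rotting bandit, expected rewards decrease as play goes on. The decay is driven by an arm's own pulls in the *rested* model and by time in the *restless* model. In both, the optimal policy is greedy and can be learned with sublinear regret (Heidari et al., 2016; Levine et al., 2017; Seznec et al., 2020).

Graph-Triggered Bandits (GTBs; Genalti et al., 2026) connect the two models by letting a pull age all neighboring arms. For rotting rewards, these authors found a dichotomy. On a fixed *cluster graph*, meaning a disjoint union of cliques, the regret is $\widetilde O(T^{2/3})$. On every other graph it is at least $T/12$, because the learner must consume some arms before seeing how others will evolve. Their conclusion notes that this result uses no further assumptions, such as conditions on second derivatives.

We ask how much knowledge of the future is needed to avoid linear regret, and whether conditions on derivatives supply it. The questions are linked, since such conditions let the learner simulate whole episodes within a short initial phase.

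**Contributions.**

- In Section 3, we assume only monotonicity and allow rehearsals. To find a plan within $\varepsilon T$ of the optimum on all graphs, $\Theta(\log(1/\varepsilon))$ rehearsals are sufficient (Theorem 2) and necessary (Theorem 4).
- In Section 4, we study the original single-episode problem under conditions of every order. We obtain a regret bound that does not grow with the number of arms (Theorem 5). We match it on every non-cluster graph up to graph-dependent constants, and on balanced complete bipartite graphs up to absolute constants (Theorem 6).

Earlier work and borrowed techniques are discussed in Appendix A. Appendices B and C contain the proofs.

## 2. Rotting Graph-Triggered Bandits

### 2.1 Setting

The $k$ arms are the vertices of a known undirected graph $\mathbf G$, and the horizon $T$ is known. The *count* of arm $i$ is the number of earlier pulls of $i$ or of its neighbors. Pulling $i$ at count $n$ returns $\mu_i(n)$ plus conditionally centered $\sigma^2$-subgaussian noise, with $\sigma\le1$. Genalti et al. include the current pull in the count, which shifts the index by one.

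**Assumption 1 (Rotting Payoffs).** Each $\mu_i:\{0,1,\dots\}\to[0,1]$ is non-increasing.

We often use the consequence that deleting pulls from a sequence never lowers the means of the remaining pulls.

The *claw number* $d$ is the largest size of an independent set inside a closed neighborhood. It equals $1$ exactly for cluster graphs. We write $\gamma$ for the domination number, and $\alpha(w)$ for the largest weight of an independent set under weights $w$. Unsubscripted $c$ and $C$ denote positive absolute constants.

### 2.2 Learning Problem

A *plan* $P$ is a sequence of $T$ pulls. Its value $\mathrm{val}(P)$ is the sum of its means when all counts start at zero. Let $\mathrm{OPT}$ be the largest value, and call $\mathrm{OPT}-\mathrm{val}(P)$ the *gap* of $P$. The regret of a policy is the expected gap of the sequence it plays.

**Lemma 1 (Packing and Repair).**

(a) For nonnegative integers $w_i$, any sequence has at most $\alpha(w)$ pulls in which the pulled arm $i$ has count below $w_i$.

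(b) The count vector $s$ after $t$ pulls satisfies $\alpha(s)\le dt$.

(c) Given a plan $P$, any $t\le T$ initial pulls can be completed to a plan of value at least $\mathrm{val}(P)-dt$, without knowledge of $\mu$.

## 3. Rotting GTBs with Rehearsals

In this section the learner first experiments and then outputs a plan. Unless stated otherwise, experiments are *monitored*: the current mean of every arm is always visible, without noise. The $T/12$ bound persists under monitoring, because its two instances have identical curves for $T/2$ triggers.

We consider two protocols: $J$ *episodes* of length $T$, each starting from zero counts, and one *run* of length $JT$ without resets. A run can simulate the episodes by making their pulls consecutively, since its counts dominate the simulated ones.

### 3.1 Algorithm for General Graphs

Let $s_i$ be the largest count at which arm $i$ has been seen, and call $\theta=\max_i\mu_i(s_i)$ the *level*. The level never increases, and every value above it is known. For $\lambda\in[0,\theta]$, the learner therefore knows the curves

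$$\mu_i^{\theta,\lambda}(n)=\begin{cases}\mu_i(n)&\text{if }\mu_i(n)>\theta,\\ \lambda&\text{otherwise.}\end{cases}$$

Their optimal value $\Psi_\theta(\lambda)$ is continuous and non-decreasing in $\lambda$.

> **Algorithm 1: Rehearse$(\lambda)$.**
> 1. Compute an optimal plan for $\mu^{\theta,\lambda}$.
> 2. In a fresh episode, play only its pulls of mean greater than $\theta$, in order.
> 3. Fill the remaining rounds greedily.

If $\theta'$ is the level afterwards, every greedy pull earns at least $\theta'$. Hence the sequence $P$ just played satisfies

$$\mathrm{val}(P)\ge\Psi_\theta(\lambda)-T(\lambda-\theta')_+.\tag{1}$$

**Theorem 2 (Upper Bounds with Rehearsals).** On every graph, deterministic procedures achieve each of the following.

(a) Over any number of episodes, the gaps of the sequences played sum to at most $T$.

(b) After $J$ episodes, the output has gap at most $4\cdot2^{-J/11}T$.

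(c) After a run of $\min\{d+1,\gamma\}T$ rounds, the output is optimal.

Part (a) shows that the linear loss is paid only once. Part (b) extends to the feedback model of Genalti et al.

**Corollary 3 (Noisy Bandit Feedback).** If $T\ge16k^2$, Theorem 2(b) holds in expectation without monitoring, with an additional gap of $O(\sqrt k\,T^{3/4}\sqrt{\log(JT)})$.

### 3.2 Lower Bound for General Graphs

Playing an optimal plan once reveals every value above the lowest one it collects (see the proof of Theorem 2(c)). One might therefore hope that a constant number of well-chosen rehearsals always suffices. The next result rules this out.

**Theorem 4 (Lower Bound with Rehearsals).** For every $J\ge1$ there is a graph with the following property for arbitrarily large $T$. Every randomized procedure using a monitored run of length $JT$ has expected gap at least $2^{-CJ}T$ on some instance.

The construction has many mutually exclusive ways to collect the high rewards. The best one is identified by a hierarchy of low-value clues, each secret-shared among many sites. Deeper clues appear at geometrically larger counts. The graph ensures that, under any schedule, the useful counts at most sites grow by only a constant factor per $T$ rounds.

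## 4. Rotting GTBs with Higher-Order Monotonicity

We now return to one episode with noisy bandit feedback. Write $\nabla a_n=a_n-a_{n+1}$, and let $r\in\{1,2,\dots,\infty\}$ be known.

**Assumption 2 ($r$-Monotone Payoffs).** $\nabla^j\mu_i(n)\ge0$ for all $i$, all $n\ge0$ and all integers $1\le j\le r$.

Order $1$ is Assumption 1, and order $2$ adds convexity. Order $\infty$ is complete monotonicity, which covers mixtures of geometric decays and power laws.

Let $R^*(\mathbf G,r,T)$ be the minimax regret under Assumption 2, and put

$$m=\min\{r,\log T\},\qquad\psi(x)=\frac{\log(e+x)}{1+x}.$$

Throughout this section, $T$ exceeds an absolute constant, $k\le T^{1/10}$, and $\sigma\in[1/T,1]$. When $r\le\log T$, any $\sigma\in[0,1]$ is allowed.

### 4.1 Algorithm for General Graphs

Observing a curve up to count $\eta n$ predicts its value at count $n$, provided $\eta$ is somewhat larger than $1/m$. The learner can thus perform the experiments of Theorem 2 on predicted curves, spending $\eta$ real pulls per simulated pull. It then executes the resulting plan through Lemma 1(c).

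**Theorem 5 (Regret Upper Bound).** For every graph,

$$R^*(\mathbf G,r,T)\le C\,\min\{d,\ \gamma,\ \log(e+m/d)\}\;\psi(m/d)\;T.$$

### 4.2 Lower Bounds for Non-Cluster Graphs

**Theorem 6 (Regret Lower Bounds).**

(a) Every non-cluster graph satisfies $R^*(\mathbf G,r,T)\ge c\,\psi(m)\,T$.

(b) For $d\ge2$, the complete bipartite graph satisfies $R^*(K_{d,d},r,T)\ge c\,\psi(m/d)\,T$.

**Comparison with Known Results.** On every non-cluster graph we obtain the following rates, with constants depending only on $d$.

| Assumption | Minimax regret |
|---|---|
| $r=1$ (Genalti et al., 2026) | $\Theta(T)$ |
| $2\le r\le\log T$, even without noise | $\Theta(T\log r/r)$ |
| $r>\log T$, including $r=\infty$ | $\Theta(T\log\log T/\log T)$ |

In particular, convexity does not restore learnability. Complete monotonicity does, but it still excludes regret $T^{1-\epsilon}$ for every $\epsilon>0$.

**Dependence on Graph Topology.** The graph $K_{d,d}$ has claw number $d$ and $\gamma=2$, so its minimax regret is $\Theta(\psi(m/d)T)$ with absolute constants. Consequently, the worst regret over graphs of claw number $d\ge2$ is $o(T)$ if and only if $m/d\to\infty$. Even completely monotone rewards can require a horizon exponential in $d$.

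## 5. Discussion and Conclusions

On arbitrary graphs, rehearsals reduce the linear loss at an exponential rate, and no faster rate is possible. Conditions on derivatives can replace rehearsals, but only when their order and $\log T$ are both large compared with the claw number.

**Future Work.** The constants in the exponents of Theorems 2 and 4 are far apart. When $d$ grows, our bounds on the worst graph in Section 4 differ by a factor of at most $O(\log(e+m/d))$. Finally, our procedures solve the planning problem, which Genalti et al. showed to be NP-hard. We make no claim of computational efficiency.

## Appendix A. Related Works

**Rotting and Rising Bandits.** The closest work is Genalti et al. (2026). An earlier impossibility result, for one rested and one restless arm, is due to Seznec et al. (2020). Metelli et al. (2022) extrapolate concave curves in rising bandits. We know of no earlier sublinear minimax guarantee for rotting GTBs on non-cluster graphs.

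**Search and Secret Sharing.** Lemma 1(a) is a Vitali-type covering argument. The product potential in Theorem 2(b) comes from Radzik's (1992) analysis of the discrete Newton method. We combine it with search under erroneous answers, in the spirit of Rivest et al. (1980). Theorem 4 uses Shamir's (1979) polynomial secret sharing.

**Extrapolation.** Brown and Grabovsky (2024) determine the power law for extrapolating completely monotone functions. Orlitsky et al. (2016) obtain a logarithmic extrapolation range for unseen species. Lemma 8 combines a discrete form of Williamson's (1956) representation with the Newman–Rivlin (1976) approximation of monomials, proved as in Sachdeva and Vishnoi (2014). Lemma 9 adapts the Chebyshev moment matching of Wu and Yang (2019).

## Appendix B. Proofs on Rehearsals

### B.1 Proof of Lemma 1

(a) Take the last qualifying pull, say of arm $i$. At most $w_i$ qualifying pulls lie in the closed neighborhood of $i$. Discard them and repeat. The selected arms form an independent set.

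(b) Each pull triggers at most $d$ members of any independent set.

(c) Let $s$ be the counts after the $t$ pulls. Scan $P$, skipping a pull of $i$ whenever fewer than $s_i$ previously skipped pulls trigger $i$. By (a) and (b), applied to the skipped subsequence, at most $dt$ pulls are skipped. Each retained pull has a count no larger than it had in $P$. At least $T-dt$ of them fit in the remaining rounds. ∎

### B.2 Proof of Theorem 2

(a) Always call Rehearse$(\theta)$. Since $\Psi_\theta(\theta)\ge\mathrm{OPT}$, (1) bounds the gap by $T(\theta-\theta')$. These bounds telescope.

(b) We define a test for a target value $V$. If $\Psi_\theta(\theta)<V$, answer *no*. Otherwise, call Rehearse$(\lambda)$ for the least $\lambda\in[0,\theta]$ with $\Psi_\theta(\lambda)\ge V$. Answer *yes* if $\theta'\ge\lambda$, and *no* otherwise. By (1), a *yes* supplies a plan of value at least $V$.

Let $M=\lfloor2^{J/11}\rfloor$ and $\varepsilon=1/M$. We may assume $M\ge2$ and $\mathrm{OPT}\ge\varepsilon T$. Call a *no* false if $V\le\mathrm{OPT}-\varepsilon T$.

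*There are few false answers.* Let $v_1,\dots,v_T$ be the means along an optimal plan, and set

$$Q(\theta)=\#\{t:v_t\le\theta\},\qquad W(\theta)=\sum_t(\theta-v_t)_+.$$

Under $\mu^{\theta,\theta'}$ this plan earns $\mathrm{OPT}+W(\theta)-(\theta-\theta')Q(\theta)$. At a false answer we have $\theta'<\lambda$, and so $\Psi_\theta(\theta')<V$. Therefore

$$(\theta-\theta')Q(\theta)>W(\theta)+\varepsilon T.\tag{2}$$

The definitions also give

$$W(\theta)\ge W(\theta')+(\theta-\theta')Q(\theta').\tag{3}$$

If $W(\theta)>0$, these imply $W(\theta')/W(\theta)+Q(\theta')/Q(\theta)\le1$. Thus a false answer divides $WQ$ by at least $4$. This product never increases and starts at most at $T^2$.

By (2), every false answer has $Q(\theta)>\varepsilon T$ and $\theta-\theta'>\varepsilon$. At each false answer except the last, we therefore have $Q(\theta')>\varepsilon T$, and (3) yields $W(\theta)Q(\theta)>\varepsilon^3T^2$. So the number $E$ of false answers is less than $2+\frac32\log_2M$.

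*The search.* Give weight $1$ to each $j\in\{0,\dots,M-1\}$. Perform $J$ tests, each with $V=j\varepsilon T$ for a weighted median $j$. After a *yes*, halve the weights of indices at most $j$. After a *no*, halve those of indices at least $j$. Each test multiplies the total weight by at most $3/4$. Output the best plan played.

Let $j^*$ be the largest index with $j^*\varepsilon T\le\mathrm{OPT}-\varepsilon T$. If no index $j\ge j^*$ receives a *yes*, only false answers reduce the weight of $j^*$. Then $2^{-E}\le M(3/4)^J$, which gives $J<11\log_2M$, a contradiction. The gap is therefore at most $2\varepsilon T\le4\cdot2^{-J/11}T$.

(c) Pulling each arm of a dominating set $T$ times reveals all relevant values, which gives the bound $\gamma$.

For the other bound, let an optimal plan have lowest mean $\theta^*$ and final counts $s^*$. Then $\mu_i(s_i^*)\le\theta^*$ for all $i$, since otherwise deleting the lowest pull and appending $i$ would improve the plan. By Lemma 1, no sequence has more than $dT$ pulls above $\theta^*$. Hence $dT$ greedy pulls bring the level to $\theta\le\theta^*$.

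Now simulate Rehearse$(\theta)$. If $\theta'=\theta$, the sequence played is optimal by (1). Otherwise $\theta'<\theta^*$, and any optimal plan for $\mu^{\theta',0}$ is optimal for $\mu$. ∎

### B.3 Proof of Corollary 3

Let $h=\lceil(T/k^2)^{1/4}\rceil$ and $w=kh^3$. Use every $h$-th round to probe the arms cyclically. In the other rounds, run the procedure with horizon $T-\lfloor T/h\rfloor$ on curves $g$ defined as follows.

When count $n$ of arm $i$ is first requested, its real count is at least $n$. If $n<w$, take the estimate $1$. Otherwise, average the last $h^2$ probes of $i$ made in this episode at counts below $n$. These counts lie in $[n-w,n)$. Let $g_i$ be the running minimum of the estimates, clipped to $[0,1]$. For the analysis, use $\mu_i(n)$ as the estimate at counts never requested.

With probability at least $1-2/T$, every noise average over $h^2$ consecutive probes of an arm is at most $\delta=2\sqrt{\log(JT)}/h$ in absolute value. Then

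$$\mu_i(n)-\delta\le g_i(n)\le\mu_i(n-w)+\delta,$$

where $\mu_i=1$ at negative arguments. An arm is pulled at distinct counts, so shifting its curve by $w$ changes a plan's value by at most $w$. The additional expected gap is at most $T/h+kw+2\delta T+2$. ∎

### B.4 Proof of Theorem 4

Set $L=500J$, $N=2^{L+2}$, $n=N^3$ and $M=33JN$. Call the elements of $[N]$ *slots*. Let $\beta_t=4(1+10/N)^t$, so that $\beta_M\le4e^{330J}<N$.

For a permutation $x$ of the slots and a word $b_1b_2\cdots$ over $[N]$, define $s_0(x)=0$ and

$$a_t(x)=\max\{s_t(x),\beta_t\},\qquad s_{t+1}(x)=s_t(x)+\mathbf 1\big\{x(b_{t+1})\le\min\{N/2,a_t(x)\}\big\}.$$

**Lemma 7 (Slow Growth).** There is a list $X$ of $n$ permutations such that, for every word of length $t\le M$, fewer than $n/2$ members of $X$ have $s_t(x)\ge\beta_t$.

*Proof.* Fix a word and draw $x$ uniformly. The event $\{a_t\ge i\}$ is determined by $x^{-1}(1),\dots,x^{-1}(i-1)$, because no other slot contributes until $a$ reaches $i$. Hence

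$$\mathbb E[s_{t+1}-s_t]\le\sum_{i\le N/2}\frac{\mathbb P(a_t\ge i)}{N-i+1}\le\frac2N(\mathbb Es_t+\beta_t).$$

Induction gives $\mathbb Es_t\le\beta_t/4$, so $\mathbb P(s_t\ge\beta_t)\le1/4$. Now draw $n$ independent permutations. By Hoeffding's inequality and a union bound over words, the claim fails with probability at most $2N^Me^{-n/8}<1$. ∎

**Construction.** Call the members of $X$ *sites*. Take a prime $p\ge8JNL^2n$ and identify the sites with distinct points of $\mathbb F_p$. A *mode* is a tuple $u=(u_1,\dots,u_L)$ of polynomials over $\mathbb F_p$ of degree less than $n/2$. Write $u(x)$ for the string $u_1(x)\cdots u_L(x)$.

There is a *mode arm* $(u,b)$ for each mode and slot. There is a *clue* $(x,v)$ for each site and each string $v$ over $\mathbb F_p$ of length between $1$ and $L$. Mode arms are adjacent to each other exactly when their modes differ, and clues are pairwise non-adjacent. The arms $(u,b)$ and $(x,v)$ are adjacent exactly when

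$$x(b)\le\begin{cases}2^{|v|}&\text{if $v$ is a prefix of $u(x)$},\\ 2^{i+1}&\text{if $v$ first differs from $u(x)$ at position $i$.}\end{cases}$$

Let $\tau$ be any positive multiple of $2^Ln$, and put

$$T=(N+1)\tau,\qquad R_j=2^{-j}\tau,\qquad\theta_j=\frac{8^{-j}}{Ln}.$$

Each arm pays a fixed amount while its count is below its *capacity*, and zero afterwards. We call a paying pull a *success*. Mode arms pay $1$ and have capacity $\tau$. Draw a secret mode $u^*$ uniformly. The clue $(x,v)$ pays $\theta_{|v|}$ and has capacity

$$\begin{cases}2^{|v|}\tau+R_{|v|}/n&\text{if $v$ is a prefix of $u^*(x)$},\\ 2^i\tau&\text{if $v$ first differs from $u^*(x)$ at position $i$.}\end{cases}$$

Pulling every arm of $u^*$ exactly $\tau$ times, and then the surviving clues, earns at least $V^*=N\tau+\sum_{j\le L}\theta_jR_j$.

**Step 1: a good plan identifies the secret.** Associate with a plan the mode $u$ of its last successful mode pull, or a fixed mode if there is none. This association does not depend on $u^*$. We show that $u\ne u^*$ forces a gap of at least $\theta_LR_L/4$.

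Let $n_b$ be the number of successes of $(u,b)$, and let $D=\sum_b(\tau-n_b)$. Let $o$ be the number of successes of other modes, so $o<\tau$.

If $o>0$, fewer than $\tau$ pulls of mode $u$ precede the last of these $o$ successes. Thus at most one slot with $n_b\ge\tau/2$ has all its successes before that pull. Every other slot has $n_b<\tau/2$ or $n_b+o\le\tau$. It follows that $D\ge(N-1)o/2\ge2o$. In all cases, the mode arms earn at most $N\tau-D/2$.

If $D>\tau/2$, the plan earns at most $N\tau-\tau/4+\theta_1T\le N\tau$, which suffices. So assume $D\le\tau/2$, and let $j$ be the first index with $u_j\ne u_j^*$.

Call a clue pull *early* if it precedes the last success of an adjacent arm $(u,b)$, and *late* otherwise. There are at most $D$ early pulls. Consider the late pulls of a clue $(x,v)$ of length $l\le j$.

- If $v$ first differs from $u(x)$ at position $i$, its count is at least $2^{i+1}\tau-D$. Its capacity is at most $2^i\tau+\tau/2$, so it has no late success.
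- If $v$ is a prefix of $u(x)$, its count is at least $2^l\tau-D$. It has at most $R_l/n+D$ late successes if it is also a prefix of $u^*(x)$, and at most $D$ otherwise.

The polynomials $u_j$ and $u_j^*$ agree at fewer than $n/2$ sites. Hence the numbers $Y_l$ of successes at length $l$ satisfy

$$Y_l\le R_l+(n+1)D\quad(l<j),\qquad Y_j\le R_j/2+(n+1)D.$$

There are at most $\tau+D$ clue pulls, and $\tau-\sum_{l<j}R_l=2R_j$. The clues therefore earn at most

$$\theta_{j+1}(\tau+D)+\sum_{l\le j}(\theta_l-\theta_{j+1})Y_l\le\sum_{l<j}\theta_lR_l+\frac{\theta_jR_j}2+2\theta_{j+1}R_j+\frac D2.$$

Adding the reward of the mode arms gives at most $V^*-\theta_jR_j/4$, as claimed.

**Step 2: a simulated run.** We define feedback that depends on $u^*$ only through symbols that are explicitly *disclosed*. Extend the learner arbitrarily to inconsistent feedback.

For each slot $b$, group the pulls of all arms $(\cdot,b)$ into consecutive blocks of $\tau/16$ pulls. List the slots in the order in which their blocks open. This gives a word of length at most $16J(N+1)+N\le M$.

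When the word has length $t$, disclose at each site $x$ the first

$$j(x)=\min\{L,\lfloor\log_2a_t(x)\rfloor-2\}$$

symbols of $u^*(x)$. The update takes place just before the pull that opens the block.

Call $(x,v)$ *undecided* if $v$ properly extends the disclosed prefix. The disclosed symbols determine all other capacities. The simulation displays each undecided clue as if its capacity were $2^{j(x)+1}\tau$. This is correct unless its next symbol is the true one.

Consider a polynomial $u_j^*$. If $2^{j+2}\le\beta_t$, it is disclosed at all sites. Otherwise, by Lemma 7, it is disclosed at fewer than $n/2$ sites. Any $n/2$ of its values are independent and uniform. Thus every undisclosed symbol is uniform given the simulated history.

**Step 3: the simulation is usually exact.** A pull *names* the symbol $z$ at $(x,j)$ if it is a mode pull with $u_j(x)=z$, or a pull of a clue $(x,v)$ with $v_j=z$. A symbol becomes *heavy* there once it has been named at least $\tau/L$ times.

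At each of the $nL$ positions, at most $2JNL$ symbols become heavy. By Step 2, the probability that some true symbol becomes heavy while undisclosed is at most $2JNL^2n/p\le1/4$. Assume this does not happen.

Fix a time and a site with $j=j(x)<L$. Take an undecided clue whose next symbol is true, and consider a pull that triggered it when the disclosed length was $j'\le j$. There are two possibilities.

- The pull named the true symbol at $(x,j'+1)$. There are fewer than $\tau$ such pulls in total.
- It did not. It was then a mode pull at a slot with $x(b)\le2^{j'+2}$. At that time, $2^{j'+2}\le\min\{N/2,a_t(x)\}$.

After a pull of the second kind, every later block of that slot is counted by $s(x)$. So each slot has at most one uncounted block containing such a pull, and at most $2^{j+2}$ slots are involved. Since the current $s_t(x)$ is below $2^{j+3}$, the number of these pulls is at most

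$$\frac\tau{16}\big(s_t(x)+2^{j+2}\big)<2^j\tau.$$

The clue's count is thus below $2^{j+1}\tau$, and it is correctly displayed as paying. Hence the real and simulated runs coincide with probability at least $3/4$.

**Conclusion.** Since $\beta_M<2^{L+2}$, some value of $u_L^*$ is still undisclosed at the end. The simulated output therefore has mode $u^*$ with probability at most $1/p\le1/4$. The real output has a wrong mode with probability at least $1/2$. By Step 1, its expected gap is at least

$$\frac{\theta_LR_L}8=\frac{16^{-L}\,T}{8LN^3(N+1)}\ge2^{-CJ}T.\qquad∎$$

## Appendix C. Proofs on Higher-Order Monotonicity

### C.1 Technical Lemmas

We write $\mathsf T_j$ for the Chebyshev polynomial of degree $j$.

**Lemma 8 (Extrapolation).** Let $1\le q\le N$. There is a linear form $\Lambda$ in $a_q,\dots,a_{2q}$, with coefficients of total absolute value at most $22^q$, such that every $(q+1)$-monotone sequence in $[0,1]$ satisfies

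$$|\Lambda(a)-a_N|\le2e^{-q^2/(2N)}+1/q+4q/N.$$

*Proof.* Let $Y$ be a sum of $N$ independent uniform signs, so that $z^N=\mathbb E\,\mathsf T_{|Y|}(z)$. Put $p(z)=\mathbb E[\mathsf T_{|Y|}(z)\mathbf 1\{|Y|\le q\}]$. On $[0,1]$ we have $|p|\le1$, and Hoeffding's inequality gives $|p(z)-z^N|\le2e^{-q^2/(2N)}$.

Let $w_l=\nabla^{q+1}a_l\ge0$ and $a_\infty=\lim a_n$. Repeated summation gives, for $0\le j\le q$,

$$\nabla^{q-j}a_n=\mathbf 1\{j=q\}a_\infty+\sum_{l\ge n}\binom{l-n+j}jw_l.\tag{4}$$

With $\pi_l=\binom{l+q}qw_l$, it follows that $a_\infty+\sum_l\pi_l=a_0\le1$ and

$$a_N=a_\infty+\sum_{l\ge q}\pi_lA_l,\qquad A_l=\prod_{i=1}^q\Big(1-\frac N{l+i}\Big)_+.$$

Expand the polynomial $l^qp(1-q/l)/q!$ as $\sum_{j=0}^q\beta_j\binom{l-q}j$. It is bounded by $(2e)^q$ on $[q,2q]$, so Newton's formula gives $|\beta_j|\le2^j(2e)^q$. Also $\beta_q=p(1)$. Define

$$\Lambda(a)=\sum_{j=0}^q\beta_j\nabla^{q-j}a_{q+j}.$$

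Its coefficients have total absolute value at most $(q+1)(4e)^q\le22^q$. By (4),

$$\Lambda(a)=p(1)a_\infty+\sum_{l\ge q}\pi_l\,\omega_l\,p(1-q/l),\qquad\omega_l=\prod_{i=1}^q\frac l{l+i}.$$

It remains to compare $A_l$ with $\omega_l(1-q/l)^N$. Put $u=Nq/l$. We use the standard bound $0\le e^{-u}-(1-u/n)_+^n\le1/n$. Since $1-uq/N\le\omega_l\le1$,

$$e^{-u}-(q+1)/N\le\omega_l(1-q/l)^N\le e^{-u}.$$

Next, $A_l\ge(1-u/q)_+^q\ge e^{-u}-1/q$. Finally, $u'=Nq/(l+q)$ satisfies $u-u'\le2u'^2/N$, so $A_l\le e^{-u'}\le e^{-u}+2/N$. These bounds prove the lemma. ∎

**Lemma 9 (A Hidden Floor).** Let $H>0$, $\ell\in[1/2,m]$ and $\delta=e^{-\ell}$. There are $r$-monotone sequences $f^0\le f^1$ in $[0,1]$ with the following properties.

(i) $f^1\ge\delta$ everywhere. For $n\ge H$, $f^0(n)\le\delta/20$ and $f^1(n)\le2\delta$.

(ii) For $n\le H\ell/(1400m)$, $f^1(n)-f^0(n)\le T^{-4}$. If $r\le\log T$, this difference is zero.

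*Proof.* Let $q=\lceil4m\rceil$. Take $K(y)=(1-y/q)_+^q$ if $r\le\log T$, and $K(y)=e^{-y}$ otherwise. In both cases $K(y)\le e^{-y}$, and $(-1)^jK^{(j)}$ is a nonnegative measure for $j\le\max\{r,q+1\}$. Set $\beta=\ell/q$ and

$$\lambda_j=\frac{7\ell}H\cdot\frac{\cosh\beta-\cos(j\pi/q)}{\cosh\beta-1},\qquad0\le j\le q.$$

Then $\lambda_0=7\ell/H$ and $\lambda_q=\lambda_0\coth^2(\beta/2)\le35q^2/(H\ell)$.

Let $c_j$ be the Lagrange weights for which $P(0)=\sum_jc_jP(\lambda_j)$ whenever $\deg P\le q$. They have signs $(-1)^j$ and sum to $1$. Applying the identity to the affinely rescaled $\mathsf T_q$ gives $\sum_j|c_j|=\mathsf T_q(\cosh\beta)=\cosh\ell\le1/\delta$. Define

$$f^0(n)=\delta\sum_{j\text{ even}}|c_j|K(\lambda_jn),\qquad f^1(n)=\delta+\delta\sum_{j\text{ odd}}|c_j|K(\lambda_jn).$$

Both are $r$-monotone and start at $\delta(1+\cosh\ell)/2\le1$. Property (i) follows from $e^{-7\ell}\le\delta/20$.

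The quantity $(f^1(n)-f^0(n))/\delta$ is the interpolation error at $0$ of $\lambda\mapsto K(\lambda n)$. It equals $\prod_j(-\lambda_j)$ times a divided difference of order $q+1$. Both factors have sign $(-1)^{q+1}$, so $f^1\ge f^0$.

In the range of (ii), $\lambda_qn\le q/8$. The truncated power is a polynomial of degree $q$ there, so the difference vanishes. For the exponential, Taylor's theorem bounds it by $(q/8)^{q+1}/(q+1)!\le e^{-q}\le T^{-4}$. ∎

### C.2 Proof of Theorem 5

Let $x=m/d$. We may assume that $x$ exceeds a large absolute constant, since otherwise the bound $T$ suffices. Set

$$q=\lfloor m/40\rfloor,\qquad\eta=\frac{8\log x}q\le1,\qquad w=\lceil T^{3/4}\rceil,\qquad B=\lceil T^{1/4}\rceil.$$

With $J=\min\{d+1,\gamma,\lceil11\log_2x\rceil\}$, Theorem 2 provides a monitored run of length at most $JT$ whose output has gap at most $4T/x$.

**Policy.** During the initial phase, odd rounds probe the arms cyclically. After $2kw$ rounds, whose even pulls are arbitrary, start simulating the monitored run on the curves $g$ defined below. Use the even rounds to ensure that an arm with $X$ simulated pulls has received $\lceil\eta X\rceil$ real ones. An arm with simulated count $n$ then has real count at least $w+\eta n$.

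The phase lasts $t_0\le2kw+2(\eta JT+k)=O(\eta JT)$ rounds. If this bound exceeds $T$, the theorem is trivial. Otherwise, execute the output plan using Lemma 1(c).

**Estimates.** To answer a request for count $n$ of arm $i$, put

$$u=n+w,\qquad h=\lfloor\eta u/(2q)\rfloor,\qquad N=\lfloor u/h\rfloor.$$

Then $q/\eta\le N\le4q/\eta$. The points $qh,(q+1)h,\dots,2qh$ lie between $w/\log T$ and the real count. At each such point $n'$, estimate $\mu_i(n')$ by averaging the last $B$ probes made at counts below $n'$. These counts lie in $[n'-2kB,n')$.

Convexity gives $\nabla\mu_i(n)\le1/(n+1)$, so the bias is $O(kB\log T/w)$. With probability at least $1-2/T$, all noise averages over $B$ consecutive probes of an arm are at most $2\sqrt{\log T/B}$ in absolute value. On this event, every estimate has error at most $T^{-1/9}$.

The sequence $a_j=\mu_i(jh)$ is $(q+1)$-monotone, because a difference with step $h$ is a sum of shifted unit differences. Apply Lemma 8 to the estimates. We have $22^qT^{-1/9}\le\eta$ and $|\mu_i(Nh)-\mu_i(u)|\le1/N\le\eta$. The result is therefore within $\delta=2/x+7\eta$ of $\mu_i(n+w)$.

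Let $g_i$ be the running minimum of these results, clipped to $[0,1]$. For the analysis, use $\mu_i(n+w)$ at counts never requested. Then $g$ is a rotting instance within $\delta$ of $\mu(\cdot+w)$, and the simulation is exactly the deterministic procedure's run on $g$.

**Regret.** Shifting all curves by $w$ costs any plan at most $kw$. The regret is thus at most

$$dt_0+kw+2\delta T+4T/x+2=O\Big(JT\,\frac{\log x}x\Big).\qquad∎$$

### C.3 Proof of Theorem 6

Both parts use Gaussian noise and two instances whose curves differ only as in Lemma 9(ii) at counts below some $n_0\le T$. If $r\le\log T$, the first $n_0$ rounds have the same law in both. Otherwise, their relative entropy is at most $T\cdot T^{-8}/(2\sigma^2)$, so their total variation distance is at most $1/2$.

It is therefore enough to find an event, determined by the first $n_0$ pulls, that forces gap $Z$ in one instance while its complement forces gap $Z$ in the other. The minimax regret is then at least $Z/4$.

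**(a) Arbitrary non-cluster graphs.** Such a graph contains an induced path with a center and two leaves. Give all other arms mean zero. Deleting their pulls and appending center pulls cannot lower a plan's value, and it preserves the number $y$ of leaf pulls.

Apply Lemma 9 with $H=T/4$ and $\ell=\frac12\log(e+m)$, and let $n_0=\lceil H\ell/(1400m)\rceil$. Put $\phi(n)=\frac14e^{-n/T}$ and $\kappa=1/512$. In instance $z\in\{0,1\}$, the leaves have curve $\phi+\kappa f^z$ and the center has curve $\phi+h$. Define

$$S^z(y)=\sum_{j=0}^{y-1}\Big[\phi(\lfloor j/2\rfloor)-\phi(j)+\kappa f^z(\lfloor j/2\rfloor)-h\Big].$$

Choose $h$ so that $S^0(T)+S^1(T)=0$. Then $h\in[0,1/2]$, and Lemma 9(i) gives $\Delta:=S^1(T)\ge\kappa\delta T/8$.

We claim that a plan with $y$ leaf pulls exceeds the all-center plan by at most $S^z(y)$. Number its leaf pulls from zero. Suppose pull $j$ follows $x_j$ center pulls and $o_j\le j$ pulls of the same leaf. By convexity and monotonicity, its advantage over the center in that round is

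$$\phi(x_j+o_j)-\phi(x_j+j)+\kappa f^z(x_j+o_j)-h\le\phi(o_j)-\phi(j)+\kappa f^z(o_j)-h.$$

Each value of $o_j$ occurs at most twice, which proves the claim. Alternating between the leaves attains $S^z(T)$.

The function $j\mapsto\phi(j/2)-\phi(j)$ has derivative at least $1/(64T)$ on $[0,T]$. Apart from the constant $h$, the summands of $S^z$ differ from it by amounts in $[0,1/256]$. So for $0<y<T$, their average over $j\ge y$ exceeds their average over $j<y$ by at least $1/256$. Hence, for all $0\le y\le T$,

$$S^z(y)\le\frac yT\,S^z(T)-\frac{y(T-y)}{256\,T}.$$

The gap is thus at least $\min\{\Delta,y/256\}$ in instance $0$, and at least $\min\{\Delta,(T-y)/256\}$ in instance $1$. Use the event that at least half of the first $n_0$ pulls are leaf pulls. It gives $Z=\min\{\Delta,n_0/512\}\ge c\,\psi(m)T$.

**(b) Complete bipartite graphs.** Part (a) covers $d\le16$, so let $b=d-1\ge16$. Apply Lemma 9 with $H=\lfloor T/8\rfloor$ and $\ell=\frac12\log(e+m/d)$, and set

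$$F=\lfloor H/(5b\ell)\rfloor,\qquad n_0=\min\{2F,\lceil H\ell/(1400m)\rceil\}.$$

Each side has $b$ *fast* arms with curve $e^{-n/F}$ and one *slow* arm. The slow curve is $\frac14 2^{-n/(2H)}f^1(n)$ on the *good* side and $\frac14 2^{-n/(2H)}f^0(n)$ on the *bad* side. These products are $r$-monotone by the Leibniz rule for differences. The two instances differ in which side is good.

The *capacity* of an arm at threshold $\theta>0$ is the number of counts at which its mean exceeds $\theta$. Let $C_1(\theta)\ge C_0(\theta)$ be the total capacities of the good and bad sides. By Lemma 1(a), any plan has at most $\min\{T,C_1(\theta)\}$ pulls above $\theta$. Greedy play on the good side attains this for all $\theta$ at once. A plan's gap is therefore the integral over $\theta$ of its nonnegative *deficit* from this bound.

Suppose at least $n_0/2$ of the first $n_0$ pulls are on the bad side. Stop when either side reaches $2F$ pulls. This takes at least $n_0$ and fewer than $4F$ rounds.

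*The good side gets there first.* Let $y\in[n_0/2,2F)$ be the number of bad pulls so far. For $\theta\in(1/4,1/e)$, slow arms have capacity zero and fast arms have a capacity $a\in[F,2F]$. The bad side contributes at most $y$ pulls above $\theta$ in the whole plan.

At least $b-4$ good fast arms have been pulled at most $F/2$ times so far. Each contributes at most $\max\{F/2,a-y\}\le a-y/4$ pulls above $\theta$. The deficit is at least $(b-4)y/4-y\ge bn_0/16$, so the gap is at least $bn_0/160$.

*The bad side gets there first.* Take $\theta\in(\delta/16,\delta/8)$. The good slow arm has capacity in $[2H,6H]$, and the bad one has capacity at most $H$. Each fast arm has capacity in $[2F,9F\ell]$. Thus $C_1\le T$ and $C_1-C_0\ge H\ge2bF$.

Every good fast arm has already been triggered at least $2F$ times. Lemma 1(a), applied to the remaining capacities, bounds the total number of pulls above $\theta$ by

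$$4F+\max\{C_1-2bF,\ C_0\}\le C_1-bF.$$

The gap is therefore at least $\delta bF/16$.

By symmetry between the two instances, we may take

$$Z=\min\Big\{\frac{bn_0}{160},\frac{\delta bF}{16}\Big\}\ge cT\min\Big\{\frac{d\ell}m,\frac\delta\ell\Big\}.$$

Since $\delta=(e+m/d)^{-1/2}$, both terms in the last minimum are at least a constant multiple of $\psi(m/d)$. ∎

## References

- H. J. Brown and Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178, 2024.
- G. Genalti, M. Mussi, N. Gatti, M. Restelli, M. Castiglioni, and A. M. Metelli. Bridging rested and restless bandits with graph-triggering: Rising and rotting. *JMLR*, 27, 2026. arXiv:2409.05980.
- H. Heidari, M. Kearns, and A. Roth. Tight policy regret bounds for improving and decaying bandits. *IJCAI*, 2016.
- N. Levine, K. Crammer, and S. Mannor. Rotting bandits. *NeurIPS*, 2017.
- A. M. Metelli, F. Trovò, M. Pirola, and M. Restelli. Stochastic rising bandits. *ICML*, 2022.
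- D. J. Newman and T. J. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae*, 14, 1976.
- A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 113, 2016.
- T. Radzik. Newton's method for fractional combinatorial optimization. *FOCS*, 1992.
- R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer. Coping with errors in binary search procedures. *JCSS*, 20, 1980.
- S. Sachdeva and N. K. Vishnoi. Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science*, 9, 2014.
- J. Seznec, P. Ménard, A. Lazaric, and M. Valko. A single algorithm for both restless and rested rotting bandits. *AISTATS*, 2020.
- A. Shamir. How to share a secret. *Communications of the ACM*, 22, 1979.
- R. E. Williamson. Multiply monotone functions and their Laplace transforms. *Duke Mathematical Journal*, 23, 1956.
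- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.
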